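# On the Cost of Coding Linear Tasks from a Shared Feature in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A shared feature is computed before the task is known, and each client then compresses it for its own task. Known rate penalties for this arrangement concern prescribed features, which leaves open whether a feature designed over long blocks can avoid them. We answer this question for Gaussian-distributed linear tasks under squared error as the effective source dimension grows, allowing arbitrary features and blocklengths.

For Gaussian sources, we determine the entire limiting tradeoff between feature rate, client rate, and average risk. Up to time sharing, the fractions of variance retained by the two stages multiply, and ordinary reconstruction codes are optimal features. For any source with concentrated norm, a feature retaining a fraction $\gamma$ of the energy lets a client of rate $R$ explain at most a fraction $\gamma(1-e^{-2R/\gamma})+o(1)$, and this bound is tight. Matching source coding at any fixed positive rate therefore requires a feature that is asymptotically lossless in mean square. Both converses follow from a conditional central limit theorem for projections of a random matrix, with an error per row that does not depend on the number of rows.

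## 1 Introduction

Coding for machines often proceeds in two stages. A provider extracts and stores a feature without knowing which predictions will be requested. Each client later receives a much shorter message computed from that feature. The stored feature should be small, and each message should be about as short as one computed from the source.

Furutanpey and Bunte (2026) show that the second goal depends on task scope. A feature can preserve the minimum rate of one task and incur a penalty once another is added. Their analysis fixes a map applied to each sample. A provider can instead optimize the feature jointly over arbitrarily many samples, and this freedom matters. For a short list of tasks, it can store an optimal message for each one, so that no client incurs a penalty. For a broad scope, one might hope to obtain the same effect from layered or algebraically structured codes.

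Consider a Gaussian vector with many independent coordinates of equal variance, and tasks that estimate unit-variance linear readouts. A feature with one bit per coordinate supports every task with mean squared error $1/4$. A message with one bit per sample, computed from the source, supports any single task with the same error. Computing that message by requantizing the feature gives error $7/16$. *Can a better feature of the same size close this gap?*

We prove that it cannot as the dimension grows. The limiting optimum is $7/16$. More generally, for linear tasks under squared error, we determine the limiting tradeoff for every Gaussian source of growing effective dimension (Theorem 1). For all sources with growing effective dimension and concentrated norm, we find the least penalty compatible with a given loss of source energy (Theorem 2). The underlying reason is that a typical readout of any feature is close to a Gaussian vector, conditionally on a small amount of information (Theorem 3). Structure that would make the readout cheaper to encode does not survive for most tasks.

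## 2 Task scope and feature requirements

### 2.1 Linear scopes and two coding stages

Let $X\in\mathbb R^p$ satisfy $\mathbb E|X|^2=1$. Put $\Lambda=\mathbb E[XX^\top]$ and define the *effective dimension*
$$d=1/\lambda_{\max}(\Lambda)\ge1 .$$
A task is a vector $\theta\in\mathbb R^p$. Its target is $\langle\theta,X\rangle$, and its loss is squared error. Independent centered label noise would only add a constant to the risk.

We average over $\theta\sim N(0,I_p)$, drawn independently of the source and the feature. The vector $X$ may be a nonlinear embedding of the data, in which case the tasks are samples from a Gaussian process. Section 4.2 treats finite scopes with a separate requirement for each task.

A block of $n$ independent samples forms the rows of an $n\times p$ matrix $\mathbf X$. For random vectors and matrices with $n$ rows, write
$$\|Y\|^2=\tfrac1n\mathbb E|Y|^2,$$
where $|\cdot|$ is the Euclidean or Frobenius norm. Rates are in nats per sample.

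A *feature* $F$ is any possibly randomized function of $\mathbf X$. Its reconstruction and *retained fraction* are
$$Z=\mathbb E[\mathbf X\mid F],\qquad \gamma(F)=\|Z\|^2 .$$
A client message $M$ is any possibly randomized function of $(F,\theta)$. The decoder knows $\theta$ and $M$. Its smallest average risk is $1-g$, where
$$g=\big\|\mathbb E[\mathbf X\theta\mid\theta,M]\big\|^2$$
is the *gain*. Source coding is the case $F=\mathbf X$.

Let $g^*(B,R)$ be the supremum of $g$ over all $n$ and all codes in which $F$ takes at most $e^{nB}$ values and, for each $\theta$, $M$ takes at most $e^{nR}$ values. Our converses use only the weaker constraints
$$I(\mathbf X;F)\le nB,\qquad I(F;M\mid\theta)\le nR. \tag{1}$$

Finally, let $1-\gamma_X(B)$ be the distortion–rate function of $X$ under squared Euclidean error. For a centered Gaussian source with eigenvalues $\lambda_j$, reverse water-filling gives (Cover and Thomas, 2006)
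$$\gamma_X(B)=\max\Big\{\sum_j\lambda_j(1-e^{-2\beta_j}):\ \beta_j\ge0,\ \sum_j\beta_j\le B\Big\}. \tag{2}$$

### 2.2 Related work

**Prescribed and reusable features.** Harell et al. (2025) compare source and feature coding for a fixed model output. Furutanpey and Bunte (2026) treat finite task families and general bounded losses, for a prescribed per-sample feature. We restrict the tasks and optimize over all features. Dubois et al. (2021), Hu et al. (2026), and Stiles and Wornell (2026) study rate-limited representations that serve many tasks. Their decoders read the whole representation, so there is no second rate constraint.

**Re-encoding.** Our arrangement is a branching system with many receivers. Yamamoto (1981) solved the cascade system and gave bounds for branching systems. A Gaussian code designed for a known distortion measure can be shortened without loss (Equitz and Cover, 1991). Cohen et al. (2006) determine what requantization can guarantee when the first code is good but was not designed for it. The product formula below is the familiar performance of such requantization. Our contribution is the converse for the best possible first code.

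Results on the behavior of good reconstruction codes, such as those of Kipnis et al. (2016), do not give this converse, because a feature need not be such a code. Nor can one restrict attention to unstructured random codes, which algebraic codes outperform in related networks (Shirani and Pradhan, 2016).

**Gaussian projections.** Most low-dimensional projections of a high-dimensional vector are nearly Gaussian under mild conditions (Sudakov, 1978; Diaconis and Freedman, 1984). Reeves (2017) proves conditional versions, and Reeves and Pfister (2019) apply them to a new measurement given earlier ones. Here the projection $Z\theta$ has $n$ dependent coordinates, and $n$ may be arbitrarily larger than $p$.

Our proof borrows three ideas:

- Conditioning on a few observations until another one changes little (Montanari, 2008; Raghavendra and Tan, 2012).
- Identifying Gaussian laws by rotating two copies (Kac, 1939; Geng and Nair, 2014).
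- Using Hermite expansions to study nearly additive scores (Brown, 1982).

## 3 Comparing source coding with coding from any feature

### 3.1 Re-encoding a reconstruction

Considering the stages separately suggests a gain near $\min\{\gamma_X(B),\,1-e^{-2R}\}$. Re-encoding a reconstruction attains the product of these two terms. Allowing different rates on different portions of the block gives
$$\Psi_X(B,R)=\sup\ \mathbb E\big[\gamma_X(b)(1-e^{-2r})\big], \tag{3}$$
where the supremum is over nonnegative random pairs $(b,r)$ with $\mathbb Eb\le B$ and $\mathbb Er\le R$.

**Proposition 1 (Re-encoding).** *For every source, $g^*(B,R)\ge\Psi_X(B,R)$. Moreover, repeating any feature $F$ over sufficiently many independent blocks permits gain at least $\gamma(F)(1-e^{-2R})-\eta$ at client rate $R$, for any $\eta>0$.*

This is a standard consequence of indirect source coding (Wolf and Ziv, 1970). Appendix A.1 gives the argument.

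### 3.2 The limiting tradeoff for Gaussian sources

**Theorem 1 (Gaussian sources).** *Let $X$ be centered Gaussian with effective dimension $d$. For every blocklength, every feature and client message satisfying (1) have gain at most $\Psi_X(B,R)+100\,d^{-1/26}$. In particular, for all $B,R\ge0$,*
$$\Psi_X(B,R)\le g^*(B,R)\le\Psi_X(B,R)+100\,d^{-1/26}. \tag{4}$$

The error is uniform in the blocklength and both rates. We have not optimized it, and it is informative only asymptotically.

The features that attain the lower bound are ordinary mean-square reconstruction codes, combined by time sharing. For this scope, knowing that the receivers will compute linear predictions offers no further asymptotic advantage in designing the stored code.

### 3.3 The least penalty for general sources

Call a sequence of sources *diffuse* if
$$d\to\infty\qquad\text{and}\qquad\mathbb E\big||X|^2-1\big|\to0 .$$
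The coordinates may be dependent, and the sources may be discrete. For $0<\gamma\le1$, put
$$\psi(\gamma,R)=\gamma\,(1-e^{-2R/\gamma}),$$
and set $\psi(0,R)=0$.

**Theorem 2 (Diffuse sources).** *Along a diffuse sequence there are numbers $\eta_X\to0$, depending only on the source, such that*
$$g\le\psi(\gamma(F),R)+\eta_X \tag{5}$$
*for every blocklength, every feature of any rate, and every message with $I(F;M\mid\theta)\le nR$. For each source and each $\gamma\in[0,1]$, there are features with $\gamma(F)\le\gamma$ that permit gain at least $\psi(\gamma,R)-\eta$, for any $\eta>0$.*

Source coding thus has limiting gain $\psi(1,R)=1-e^{-2R}$. For $R>0$, the function $\psi$ is strictly increasing in $\gamma$. Features that asymptotically match source coding at even one fixed positive rate must therefore have $\gamma(F)\to1$. This holds however small that rate is, even though the client then tolerates almost the full prior risk.

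In terms of rates, fix a risk $D$ with $1-\gamma<D<1$. In the limit, source coding needs rate $\frac12\log(1/D)$. Coding from the best feature with retained fraction $\gamma$ needs rate
$$\frac\gamma2\log\frac{\gamma}{D-(1-\gamma)} .$$

### 3.4 Readouts of an arbitrary feature

Let $\mathcal W$ denote quadratic Wasserstein distance. We measure how far $L$ nats of information can move a typical projection of one source sample from a standard Gaussian:
$$\Delta(L)^2=\sup_{I(X;S)\le L}\mathbb E\,\mathcal W^2\big(\operatorname{law}(\langle\theta,X\rangle\mid\theta,S),\,N(0,1)\big),$$
where $(X,S)$ is independent of $\theta$. Appendix A.2 shows that $\Delta(L)\to0$ for diffuse sources and fixed $L$, and that $\Delta(L)^2\le4(L+1)/d$ for centered Gaussian sources.

**Theorem 3 (Gaussian readouts).** *Fix any source, blocklength, and feature. For $0<\sigma\le1$, put*
$$L=3\sigma^{-20},\qquad\varepsilon=20\sigma+6\Delta(L)/\sigma^2 .$$
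*There is a variable $W$, computed from $Z$ and fresh randomness, with $I(\mathbf X;W)\le nL$ and*
$$\mathbb E\,\mathcal W^2\big(\operatorname{law}(Z\theta\mid\theta,W),\,N(0,\widehat\Sigma)\big)\le n\varepsilon^2 . \tag{6}$$
*Here $\widehat\Sigma$ is obtained from $\Sigma=\mathbb E[ZZ^\top\mid W]$ by replacing every eigenvalue above one by one.*

The law in (6) is conditional on $\theta$, so the theorem applies when every task has its own codebook. The variable $W$ consists of noisy readouts for a few other random tasks. It accounts for structure common to all tasks, such as which samples the feature retains.

Revealing $W$ to a decoder can only help it. The client then faces approximately a Gaussian coding problem, which yields both converses (Appendices A.3 and A.4).

## 4 Explicit task families

### 4.1 Isotropic Gaussian sources

Let $X\sim N(0,I_d/d)$ and $B=\beta d$. Then (3) becomes
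$$\Psi_0(\beta,R)=\max_{0<t\le1}\ t\,(1-e^{-2\beta/t})(1-e^{-2R/t}). \tag{7}$$
The provider encodes a fraction $t$ of the samples and discards the rest (Appendix A.5). For positive rates, (7) is strictly below both $1-e^{-2\beta}$ and $1-e^{-2R}$. At $\beta=R=\log2$, the maximum occurs at $t=1$ and equals $9/16$, as in the introduction.

### 4.2 Finite scopes

At most $\beta d/R$ tasks can be served without penalty by storing their messages. A suitable family whose size is also linear in $d$ already forces nearly the full penalty.

**Proposition 2 (Finite scopes).** *For every $\eta>0$ there are $d_0$ and $c_\eta$ with the following property. If $d$ is a multiple of $d_0$ and $X\sim N(0,I_d/d)$, there is a family of at most $c_\eta d$ unit-variance linear tasks such that every code with feature rate $\beta d$ and client rates at most $R$ gives some task gain at most $\Psi_0(\beta,R)+\eta$. This holds for all $\beta$, $R$, and blocklengths.*

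### 4.3 Lookup tasks on a discrete source

Let $X$ be uniform on the standard basis of $\mathbb R^p$. A task is then a table of independent Gaussian values, one per state. This source is diffuse, with $d=p$.

Take $B=\beta\log p$ with $0<\beta\le1$. The squared norm of a posterior probability vector is at most its largest entry. Fano's inequality therefore gives $\gamma(F)\le\beta+\log2/\log p$. Storing a fraction $\beta$ of the samples exactly permits gain approaching $\psi(\beta,R)$. Theorem 2 now yields
$$\lim_{p\to\infty}g^*(\beta\log p,R)=\beta\,(1-e^{-2R/\beta}).$$

## 5 Conclusion

For broad linear scopes under squared error, block design cannot remove the penalty for coding from a lossy feature of a diffuse source. For Gaussian sources of growing effective dimension, reconstruction followed by re-encoding, with time sharing, is asymptotically optimal at every pair of rates.

Three questions remain open here. For general non-Gaussian sources, we determine the optimum at a given retained fraction but not at a given feature rate. We do not treat classification losses. We also do not know the true speed of convergence in (4).

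## A Coding results and proofs

Write $(Y,Y')_n=\frac1n\mathbb E\langle Y,Y'\rangle$ for the inner product of $\|\cdot\|$. We use the following standard inequalities.

If $G$ is standard Gaussian and independent of $(Y,S)$, then
$$I(Y;Y+\sigma G\mid S)\le\mathbb E|Y|^2/(2\sigma^2). \tag{8}$$
If $\nu=N(0,\Gamma)$ with $0\prec\Gamma\preceq aI$, then
$$\mathcal W^2(\mu,\nu)\le2a\,\mathrm{KL}(\mu\Vert\nu)\le a^2\!\int|\rho(v)+\Gamma^{-1}v|^2\,\mu(dv). \tag{9}$$
The first inequality in (9) holds for every $\mu$ (Talagrand, 1996), and in particular bounds the squared norm of the mean of $\mu$. The second holds when $\mu$ has a smooth positive density with log-gradient $\rho$, called its score (Gross, 1975).

### A.1 Re-encoding

Fix $F$ and $\theta$. A random vector in $\mathbb R^n$ with second moment $v$ has distortion at most $ve^{-2R}$ at rate $nR$, by the Gaussian upper bound on the distortion–rate function. Apply the source coding theorem to independent copies of $Z\theta$.

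The error $(\mathbf X-Z)\theta$ is orthogonal to every function of $(F,\theta)$. Averaging over $\theta$, the total risk is therefore asymptotically at most $1-\gamma(F)+\gamma(F)e^{-2R}$. One blocklength suffices for all tasks, since $\theta$ can first be approximated in mean square by a variable with finitely many values. This proves the second claim of Proposition 1.

Reconstruction codes of rate $b$ have retained fractions approaching $\gamma_X(b)$. By Carathéodory's theorem, finitely supported pairs $(b,r)$ suffice in (3). Time sharing among the corresponding codes proves the first claim. ∎

### A.2 Projections of the source

**Lemma 1.**

*(a) Suppose that $(\mathbf X,W)$ is independent of $\theta$ and $I(\mathbf X;W)\le nL$. From $(\mathbf X,W,\theta)$ and fresh randomness one can construct $\zeta$, with law $N(0,I_n)$ given $(\theta,W)$, such that $\|\mathbf X\theta-\zeta\|\le\Delta(L)$.*

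*(b) For a centered Gaussian source, $\Delta(L)^2\le4(L+1)/d$.*

*(c) Along a diffuse sequence, $\Delta(L)\to0$ for every fixed $L$.*

*Proof.* (a) Let $X_i$ be the rows of $\mathbf X$ and put $S_i=(W,X_1,\dots,X_{i-1})$. Conditionally on $(\theta,S_i)$, couple $\langle\theta,X_i\rangle$ optimally to a standard Gaussian $\zeta_i$, using fresh randomness for each $i$. The earlier $\zeta_j$ are functions of $(\theta,S_i)$ and the earlier randomness. Hence the $\zeta_i$ are independent standard Gaussians given $(\theta,W)$.

For an independent uniform index $J$, the chain rule gives $I(X_J;J,S_J)=I(\mathbf X;W)/n\le L$. The definition of $\Delta(L)$ now bounds the average coupling cost.

(b) Restrict to the range of $\Lambda$ and write $X=\Lambda^{1/2}X_0$, with $X_0$ standard Gaussian. Put $\phi=\Lambda^{1/2}\theta$. We use the following entropic Brascamp–Lieb inequality (see Carlen and Cordero-Erausquin, 2009):
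$$\mathbb E_\phi\big[|\phi|^2\,I(\langle\phi,X_0\rangle;S)\big]\le I(X_0;S)/d. \tag{10}$$

To verify it, fix a value of $S$ and run the Ornstein–Uhlenbeck flow from the conditional law of $X_0$. Relative entropy to the standard Gaussian is the time integral of $\mathbb E|h_t|^2$, where $h_t$ is the log-gradient of the relative density. For the projection on $\phi/|\phi|$, the corresponding log-derivative is a conditional expectation of $\langle h_t,\phi\rangle/|\phi|$. Jensen's inequality and $\mathbb E[\phi\phi^\top]=\Lambda\preceq I/d$ give (10).

By (9) and (10), the mean squared distance from $\operatorname{law}(\langle\theta,X\rangle\mid\theta,S)$ to $N(0,|\phi|^2)$ is at most $2L/d$. Also
$$\mathbb E(|\phi|-1)^2\le\mathbb E(|\phi|^2-1)^2=2\operatorname{tr}\Lambda^2\le2/d .$$
The triangle inequality proves (b).

(c) We adapt the argument of Diaconis and Freedman (1984). Take any sequence of variables $S$ with $I(X;S)\le L$. Let $X'$ be a conditionally independent copy of $X$ given $S$, so that $I(X;X')\le L$.

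Under the product of the marginals, the event $|\langle X,X'\rangle|>\eta$ has probability at most $\operatorname{tr}\Lambda^2/\eta^2\le1/(d\eta^2)$. By data processing for relative entropy, its actual probability is at most $(L+\log2)/\log(d\eta^2)$ for large $d$. Thus $|X-X'|^2\to2$ in probability.

The conditional characteristic function $\chi(t)=\mathbb E[e^{it\langle\theta,X\rangle}\mid\theta,S]$ therefore satisfies
$$\mathbb E|\chi(t)-e^{-t^2/2}|^2=\mathbb Ee^{-t^2|X-X'|^2/2}-2e^{-t^2/2}\,\mathbb Ee^{-t^2|X|^2/2}+e^{-t^2}\longrightarrow0 .$$
So the conditional laws converge weakly in probability to $N(0,1)$.

After both laws are clipped to a fixed bounded interval, their expected squared Wasserstein distance tends to zero. The clipping error is uniformly small for large intervals. Indeed, $\langle\theta,X\rangle^2$ is distributed as $|X|^2$ times an independent squared standard Gaussian, and is uniformly integrable because $|X|^2\to1$ in $L^1$. ∎

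### A.3 Gaussian readouts

We prove Theorem 3 by showing that a slightly noisy readout has an almost linear score. Set $\delta=\sigma^9$ and $s=\sigma^4$, and abbreviate $\Delta=\Delta(L)$.

**Choosing the conditioning.** Let $\omega=(\theta,G)$ and $(\theta_j,G_j)$, $j\ge1$, be independent standard Gaussian vectors in $\mathbb R^p\times\mathbb R^n$, independent of $(\mathbf X,F)$. Define
$$V=Z\theta+\sigma G,\qquad P_j=\big(\theta_j,\ Z\theta_j+\sigma G_j/\sqrt2\big),\qquad W_k=(P_1,\dots,P_k),$$
and
$$\Phi_k=\mathbb E[G\mid\theta,V,W_k].$$
The sequence $(\Phi_k)_{k\ge0}$ is a martingale with $\|\Phi_k\|\le1$. Hence some $k<\lceil\delta^{-2}\rceil$ satisfies
$$\|\Phi_{k+1}-\Phi_k\|\le\delta. \tag{11}$$
Fix this $k$ and put $W=W_{k+1}$.

Since $\|Z\theta_j\|\le1$, inequality (8) shows that each $P_j$ adds at most $n/\sigma^2$ nats about $Z$. Consequently,
$$I(\mathbf X;W)\le I(Z;W)\le(k+1)n/\sigma^2,\qquad\text{and}\qquad(k+2)/\sigma^2\le L. \tag{12}$$

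**Step 1: linearity for a fixed feature value.** For fixed $(Z,W_k)$, regard $\Phi_k$ as a function $\Phi(\omega)$. Let $\omega'=(\theta',G')$ be an independent copy of $\omega$, with readout $V'=Z\theta'+\sigma G'$. Let $\mathcal F$ be generated by $(W_k,\theta,V,\theta',V')$.

The pair $(\theta',V')$ can be realized by adding independent noise to the readout in $P_{k+1}$. Thus (11) gives
$$\|\mathbb E[G\mid\mathcal F]-\Phi(\omega)\|\le\delta .$$
By symmetry, the same bound holds for $G'$ and $\Phi(\omega')$.

The vectors $(\omega\pm\omega')/\sqrt2$ are again independent standard Gaussians. Their readouts are $(V\pm V')/\sqrt2$, so they lead to the same $\mathcal F$. The bound therefore also holds for $(G+G')/\sqrt2$ and $\Phi((\omega+\omega')/\sqrt2)$. Linearity of conditional expectation yields
$$\Big\|\Phi\Big(\frac{\omega+\omega'}{\sqrt2}\Big)-\frac{\Phi(\omega)+\Phi(\omega')}{\sqrt2}\Big\|\le(1+\sqrt2)\delta. \tag{13}$$

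Expand $\Phi$ in Hermite polynomials of $\omega$, conditionally on $(Z,W_k)$. Different degrees contribute orthogonally to (13). The squared norm of the constant term is multiplied by $(\sqrt2-1)^2$. For degree $j\ge1$, the multiplier is $2-2^{(3-j)/2}$, which vanishes at $j=1$ and exceeds $(\sqrt2-1)^2$ for $j\ge2$. Since $(1+\sqrt2)/(\sqrt2-1)<6$,
$$\Phi_k=AG+H\theta+\xi,\qquad\|\xi\|\le6\delta. \tag{14}$$
The matrices $A$ and $H$ are functions of $(Z,W_k)$, and $A=\mathbb E[\Phi_kG^\top\mid Z,W_k]$.

**Step 2: the coefficient $A$ is nearly determined by $W$.** Write $G=(G_a+G_b)/\sqrt2$ with independent standard Gaussians, and put $P=(\theta,Z\theta+\sigma G_a/\sqrt2)$. Then $\Phi_k$ is a function of $(W_k,P,G_b)$. Integrating over $G_b$ only, the matrix
$$\bar A=\sqrt2\,\mathbb E_{G_b}[\Phi_kG_b^\top]$$
is a function of $(W_k,P)$.

By (14), $\bar A-A=\sqrt2\,\mathbb E_{G_b}[\xi G_b^\top]$. Bessel's inequality gives $\|\bar A-A\|\le6\sqrt2\,\delta$. The triples $(Z,W_k,P)$ and $(Z,W_k,P_{k+1})$ have the same law, so
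$$\|A-\mathbb E[A\mid W]\|\le6\sqrt2\,\delta .$$

Now define
$$C=\mathbb E[\Phi_{k+1}G^\top\mid W]=\mathbb E[\Phi_{k+1}\Phi_{k+1}^\top\mid W].$$
Since $G$ is standard Gaussian given $W$, we have $0\preceq C\preceq I$. Also $\mathbb E[A\mid W]=\mathbb E[\Phi_kG^\top\mid W]$. Bessel's inequality and (11) give $\|C-\mathbb E[A\mid W]\|\le\delta$, and hence $\|A-C\|\le10\delta$.

Consider the remainder
$$u=u(\theta,V,W)=\Phi_{k+1}-CV/\sigma .$$
The matrix $Q=H-CZ/\sigma$ is a function of $(Z,W)$, and
$$u-Q\theta=\xi+(A-C)G+(\Phi_{k+1}-\Phi_k).$$
As $G$ is independent of $(Z,W)$, we obtain
$$\|u-Q\theta\|\le17\delta. \tag{15}$$

**Step 3: the remainder is small.** By (15), one noisy readout almost determines $Q\theta$. We use linearity in $\theta$ to recover it from observations that reveal very little about $Z\theta$.

Take fresh independent standard Gaussians $\theta',G^+,G^-$. With $c=\sqrt{1-s^2}$, put
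$$\theta^\pm=c\theta'\pm s\theta,\qquad V^\pm=Z\theta^\pm+\sigma G^\pm,\qquad\Xi=(W,\theta,\theta',V^+,V^-).$$
Each pair $(\theta^\pm,G^\pm)$ is standard Gaussian and independent of $(Z,W)$, so (15) applies to it. Therefore
$$\Big\|\frac{u(\theta^+,V^+,W)-u(\theta^-,V^-,W)}{2s}-Q\theta\Big\|\le\frac{17\delta}{s}.$$
The fraction on the left is a function of $\Xi$. Using (15) once more, $\hat u=\mathbb E[u\mid\Xi]$ satisfies
$$\|u-\hat u\|\le34\delta/s,\qquad\|\hat u\|\le\|u\|. \tag{16}$$

The pair $(V^+,V^-)$ is equivalent to its normalized sum and difference,
$$Y_1=\sqrt2\,cZ\theta'+\sigma N_1,\qquad Y_2=\sqrt2\,sZ\theta+\sigma N_2,$$
where $N_1,N_2$ are independent standard Gaussians. Put $W'=(W,\theta',Y_1)$. Then $(\mathbf X,W')$ is independent of $\theta$, and $I(\mathbf X;W')\le nL$ by (8) and (12).

Take $\zeta$ from Lemma 1(a), applied to $W'$. The noise $N_2$ is independent of $(\zeta,Z,\theta,W')$. Data processing and (8) give
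$$I(\zeta;Y_2\mid\theta,W')\le ns^2/\sigma^2 .$$
The first inequality in (9) then implies $\|\mathbb E[\zeta\mid\Xi]\|\le\sqrt2\,s/\sigma$.

The variable $\Xi$ depends on $\mathbf X$ only through $F$, so $\mathbb E[Z\theta\mid\Xi]=\mathbb E[\mathbf X\theta\mid\Xi]$. Hence
$$\kappa:=\|\mathbb E[Z\theta\mid\Xi]\|\le\Delta+\sqrt2\,\sigma^3. \tag{17}$$

Because $u$ is a function of $(\theta,V,W)$, we have $(u,\Phi_{k+1})_n=(u,G)_n$. Thus
$$\|u\|^2=(u,(I-C)G)_n-\sigma^{-1}(Cu,Z\theta)_n .$$
The first term is at most $17\delta$ by (15), since $G$ is centered and independent of $(Q\theta,C)$. For the second, $C$ is a function of $\Xi$, so (16) and (17) give
$$|(Cu,Z\theta)_n|\le34\delta/s+\kappa\|u\|.$$
Substituting $\delta$ and $s$ gives $\|u\|^2\le51\sigma^4+\kappa\|u\|/\sigma$. It follows that
$$\|u\|\le\sqrt{51}\,\sigma^2+\kappa/\sigma\le9\sigma^2+\Delta/\sigma. \tag{18}$$

**Step 4: from the score to the law.** Given $(\theta,W)$, the vector $V$ has a smooth positive density. Differentiating the Gaussian convolution shows that its score at $V$ is $\rho=-\Phi_{k+1}/\sigma$. In particular, $\rho+CV/\sigma^2=-u/\sigma$.

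Put $\Gamma=\mathbb E[VV^\top\mid W]=\Sigma+\sigma^2I$. We have
$$\mathbb E[\rho V^\top\mid W]=-\sigma^{-1}\mathbb E[GV^\top\mid W]=-I.$$
Thus $-\Gamma^{-1}V$ is the best approximation of $\rho$ by a linear function of $V$ with coefficients depending on $W$. By (18),
$$\|\rho+\Gamma^{-1}V\|\le9\sigma+\Delta/\sigma^2. \tag{19}$$

Let $\gamma_i$ and $o_i$ be the eigenvalues and orthonormal eigenvectors of $\Sigma$. Now take $\zeta$ from Lemma 1(a), applied to $W$. Jensen's and Minkowski's inequalities give
$$\sqrt{\gamma_i}\le\mathbb E[\langle o_i,\mathbf X\theta\rangle^2\mid W]^{1/2}\le1+\mathbb E[\langle o_i,\mathbf X\theta-\zeta\rangle^2\mid W]^{1/2}.$$
Hence $\mathbb E\sum_i(\sqrt{\gamma_i}-1)_+^2\le n\Delta^2$. With $\widehat\Gamma=\widehat\Sigma+\sigma^2I$, it follows that
$$\|(\widehat\Gamma^{-1}-\Gamma^{-1})V\|^2\le\frac1n\mathbb E\sum_{\gamma_i>1}\frac{(\gamma_i-1)^2}{\gamma_i}\le4\Delta^2 .$$

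Since $\widehat\Gamma\preceq2I$, we may apply (9) conditionally on $(\theta,W)$. Together with (19), this gives
$$\Big(\tfrac1n\mathbb E\,\mathcal W^2\big(\operatorname{law}(V\mid\theta,W),N(0,\widehat\Gamma)\big)\Big)^{1/2}\le18\sigma+6\Delta/\sigma^2 .$$
Removing the added noise from each of the two laws costs at most $\sigma$ each. This proves (6). ∎

### A.4 The two converses

Take $W$ from Theorem 3, with randomness independent of that used by the client. Put $\hat\gamma_i=\min\{\gamma_i,1\}$. By (6), we can generate from $(Z,\theta,W)$ a vector $Y$, with conditional law $N(0,\widehat\Sigma)$ given $(\theta,W)$, such that $\|Z\theta-Y\|\le\varepsilon$. Then
$$\sqrt g=\|\mathbb E[Z\theta\mid\theta,M]\|\le\|\mathbb E[Y\mid\theta,W,M]\|+\varepsilon .$$

Given $(\theta,W)$, the coordinates $\langle o_i,Y\rangle$ are independent centered Gaussians with variances $\hat\gamma_i$. Let $r_i=r_i(\theta,W)$ be the mutual information between the $i$th coordinate and $M$ under this conditional law. The message is independent of $(W,Y)$ given $(F,\theta)$, so
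$$\mathbb E\sum_ir_i\le I(Y;M\mid\theta,W)\le I(F;M\mid\theta)\le nR .$$
The scalar Gaussian distortion–rate bound now gives
$$\sqrt g\le\Big(\frac1n\mathbb E\sum_i\hat\gamma_i(1-e^{-2r_i})\Big)^{1/2}+\varepsilon. \tag{20}$$

**Proof of Theorem 2.** Since $\hat\gamma_i\le1$, each summand in (20) is at most $\psi(\hat\gamma_i,r_i)$. The function $\psi$ is the perspective of a concave function, so it is jointly concave. It is also nondecreasing in both arguments. Moreover,
$$\mathbb E\sum_i\hat\gamma_i\le\mathbb E\operatorname{tr}\Sigma=n\gamma(F).$$
Jensen's inequality yields $\sqrt g\le\sqrt{\psi(\gamma(F),R)}+\varepsilon$. Both square roots are at most one, so (5) holds with
$$\eta_X=2\inf_{0<\sigma\le1}\big(20\sigma+6\Delta(3\sigma^{-20})/\sigma^2\big).$$
This tends to zero by Lemma 1(c).

For attainment, let $F$ consist of the first $\lfloor\gamma n\rfloor$ samples. Apply Proposition 1 to those samples at rate $R/\gamma$. The case $\gamma=0$ is trivial. ∎

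**Proof of Theorem 1.** It remains to charge the eigenvalues $\gamma_i$ to the feature rate. We may assume that $\Lambda$ is diagonal with positive entries $\lambda_j$. Let $O$ be the orthogonal matrix with rows $o_i^\top$, a function of $W$. Define
$$a_{ij}=\lambda_j^{-1}\mathbb E[(O\mathbf X)_{ij}^2\mid W],\qquad v_{ij}=\lambda_j^{-1}\mathbb E[(O(\mathbf X-Z))_{ij}^2\mid W].$$
Because $\mathbb E[\mathbf X\mid F,W]=Z$,
$$v_{ij}\le a_{ij},\qquad\gamma_i=\sum_j\lambda_j(a_{ij}-v_{ij}).$$

The matrix $\mathbf X\Lambda^{-1/2}$ has independent standard Gaussian entries, so $\mathbb E\sum_{i,j}a_{ij}=np$. Given $W$, multiplication by $O$ preserves differential entropy. The Gaussian maximum-entropy bound therefore gives
$$nL\ge I(\mathbf X;W)\ge-\tfrac12\mathbb E\sum_{i,j}\log a_{ij}=\tfrac12\mathbb E\sum_{i,j}(a_{ij}-1-\log a_{ij})\ge0, \tag{21}$$
$$nB\ge I(\mathbf X;F)=I(\mathbf X;F,W)\ge-\tfrac12\mathbb E\sum_{i,j}\log v_{ij}. \tag{22}$$

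Put
$$b_i=\tfrac12\sum_j\log\frac{a_{ij}}{v_{ij}},\qquad\tilde\gamma_i=\sum_j\lambda_j\Big(1-\frac{v_{ij}}{a_{ij}}\Big).$$
By (21) and (22), $\mathbb E\sum_ib_i\le nB$. By (2), $\tilde\gamma_i\le\gamma_X(b_i)\le1$. Taking a uniform index $i$ in definition (3), we obtain
$$\frac1n\mathbb E\sum_i\tilde\gamma_i(1-e^{-2r_i})\le\Psi_X(B,R). \tag{23}$$

Next compare $\hat\gamma_i$ with $\tilde\gamma_i$. The Euclidean triangle inequality and the bound $(\sqrt a-1)^2\le a-1-\log a$ give
$$\big(\sqrt{\hat\gamma_i}-\sqrt{\tilde\gamma_i}\big)^2\le\big(\sqrt{\gamma_i}-\sqrt{\tilde\gamma_i}\big)^2\le\sum_j\lambda_j(\sqrt{a_{ij}}-1)^2\le\frac1d\sum_j(a_{ij}-1-\log a_{ij}).$$
By (21), the average of the last expression over $i$ and $W$ is at most $2L/d$. Combining (20) and (23) by Minkowski's inequality gives
$$\sqrt g\le\sqrt{\Psi_X(B,R)}+\varepsilon+\sqrt{2L/d}.$$

Choose $\sigma=d^{-1/26}$. Lemma 1(b) gives $\Delta(L)\le4\sigma^3$, so $\varepsilon\le44\sigma$. Also $\sqrt{2L/d}\le3\sigma$. Since $g$ and $\Psi_X$ are at most one, $g\le\Psi_X(B,R)+94\sigma$. Proposition 1 supplies the lower bound in (4). ∎

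### A.5 Isotropic sources and finite scopes

**Proof of (7).** The claim is immediate if either rate is zero, so assume $\beta,R>0$. After rescaling $b$ by $d$, the integrand in (3) is
$$f(b,r)=(1-e^{-2b})(1-e^{-2r}).$$
It is bounded and continuous, and the feasible laws form a weakly compact convex set. An optimal law therefore exists. By Lagrange duality, it is supported on the maximizers of $f(b,r)-\mu_1b-\mu_2r$ for some $\mu_1,\mu_2\ge0$.

Write $x=e^{-2b}$ and $y=e^{-2r}$. The first- and second-order conditions at an interior maximizer are
$$2x(1-y)=\mu_1,\qquad2y(1-x)=\mu_2,\qquad x+y\le1 .$$
The equations fix $x-y$ and leave a quadratic whose roots are $x$ and $1-y$. The inequality selects the smaller root. Hence there is at most one interior maximizer.

There is at least one, because the optimum is positive and $f$ vanishes on the axes. Thus $\mu_1,\mu_2>0$, and the only possible boundary maximizer is the origin. The optimal law mixes the origin with one other point, which proves (7). ∎

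**Proof of Proposition 2.** Choose $d_0$ with $100\,d_0^{-1/26}\le\eta/2$. Split the coordinates into groups of size $d_0$. In each group, take a fixed finite $\eta/4$-net of the unit sphere, and normalize the corresponding tasks to unit variance. There are at most $c_\eta d$ tasks in total.

The groups are independent, so their mutual informations with $F$ sum to at most $n\beta d$. Some group therefore has mutual information at most $n\beta d_0$ with $F$. Rescale this group to unit energy and regard $F$ as a randomized feature of it.

Suppose that every task in its net has gain at least $g_0$. Serve a Gaussian task $\theta\in\mathbb R^{d_0}$ with the message of the net point nearest to $\theta/|\theta|$. Conditional expectation is a contraction, so every unit direction has normalized gain at least
$$(\sqrt{g_0}-\eta/4)_+^2\ge g_0-\eta/2 .$$
Since $\mathbb E|\theta|^2/d_0=1$, the average gain obeys the same lower bound. Theorem 1, applied under the constraints (1), gives $g_0-\eta/2\le\Psi_0(\beta,R)+\eta/2$. ∎
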